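\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\W}{\mathsf{W}}

\title{BW-Arc Kayles and Arc Kayles Are PSPACE-Complete\\ on Trees of Bounded Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arc Kayles is a game in which two players alternately delete the endpoints of an edge, and a player who cannot move loses. Its partizan version, BW-Arc Kayles, reserves each edge for one player and generalizes Domineering. Both games are PSPACE-complete on general graphs, while work on trees has concentrated on special families and exponential-time algorithms. In this paper, we show that both games are hard on trees of constant height. We first prove that BW-Arc Kayles is PSPACE-complete on trees of height at most $11$, and that it cannot be solved in time $2^{o(\sqrt n)}$ on such trees with $n$ vertices unless the Exponential Time Hypothesis fails. We then prove that ordinary Arc Kayles is PSPACE-complete on trees of height at most $50$. Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, the tractability of these games for bounded vertex cover number does not extend to bounded treedepth, even on trees.

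\medskip\noindent
\textbf{\textit{Keywords---}} Arc Kayles, Combinatorial Game Theory, PSPACE-Completeness, Trees, Treedepth.
\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
Arc Kayles is a two-player game on a graph, introduced by Schaefer~\cite{Sch}. A move selects an edge and deletes its two endpoints, and the first player without a move loses. In BW-Arc Kayles, also called Partizan Arc Kayles, every edge is black or white, and the players Black and White select only edges of their own color. On grids, the two games contain Cram and Domineering, respectively. Hanaka, Kiya, Ono, and Yoshiwatari~\cite{HKOY} unified them as Colored Arc Kayles, which also has gray edges available to both players.

Trees are the natural place to look for efficient algorithms. A move breaks a tree into independent parts, and combinatorial game theory explains how to combine their values. This solves Arc Kayles on paths, but on general trees it has led only to exponential running times. In this paper, we show that both games are PSPACE-complete on trees, even when the height is bounded by a constant.

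\subsection{Related work}
\subsubsection{Algorithms}
Hanaka et al.~\cite{HKOY} solve Colored Arc Kayles in time $O^*(2^n)$ and in time $2^{O(\tau^2)}n^{O(1)}$, where $\tau$ is the vertex cover number and $O^*$ hides polynomial factors. Refining the approach of Bodlaender, Kratsch, and Timmer~\cite{BKT} for Node Kayles, they also solve Arc Kayles on trees in time $O^*(2^{n/2})$. Together with Lampis~\cite{HKLOY}, they improve the last two bounds to $2^{O(\tau\log\tau)}n^{O(1)}$ and $O(1.3831^n)$. Huggan and Stevens~\cite{HS} study subdivided stars with three rays. Burke, Dailly, and Oijid~\cite{BDO} show that the variant in which the graph must stay connected is solvable in polynomial time on several tree-like classes.

\subsubsection{Hardness and game values}
Colored Arc Kayles was shown to be NP-hard in~\cite{HKLOY}. Burke, Leman, and Tennenhouse~\cite{BLT} prove that BW-Arc Kayles is PSPACE-complete on bipartite graphs, and Tennenhouse and Yoshiwatari~\cite{TY} prove this for planar graphs of maximum degree three. Bonnet~\cite{Bon} proves that Arc Kayles is PSPACE-complete, using large bicliques, and asks about trees. Concerning values, Dailly, Gledel, and Heinrich~\cite{DGH} show that Arc Kayles has unbounded Grundy values, and Huntemann, McKay, and Tennenhouse~\cite{HMT} show that BW-Arc Kayles has unbounded temperature on trees.

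\subsection{Our contribution}
We first prove that BW-Arc Kayles is PSPACE-complete on trees of height at most $11$ (Theorem~\ref{thm:bw}). The reduction has quadratic size, so the Exponential Time Hypothesis (ETH) rules out time $2^{o(\sqrt n)}$. We then prove that Arc Kayles is PSPACE-complete on trees of height at most $50$ (Theorem~\ref{thm:ak}).

Both reductions start from one formula game. They encode the order of its tests in vertex degrees, so that different branches of a tree can take part in the same test. For BW-Arc Kayles, a vertex with $k$ identical branches produces a stake of $2^{-k}$. Arc Kayles has no numerical values, so there the degrees serve as the lengths of races. The main difficulty is to control all unintended moves. We do this with trees whose behavior is unchanged by any prescribed number of moves.

Several ingredients have predecessors. A vertex whose edges split the graph into parts of known Grundy value is used in~\cite{DGH}, and it punishes deviations in~\cite{Bon}. Attaching trees whose value changes when the root is deleted is the source of temperature in~\cite{HMT}. Hardness from sums of small games goes back to Morris~\cite{Mor}, and Wolfe~\cite{Wol} uses fractional stakes for this purpose in Go. Kim~\cite{Kim} found the values $2^{-k}$ in Domineering.

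\section{Preliminaries}
\subsection{Notations and terminology}
We write $[a,b]$ for the set of integers from $a$ to $b$, and $\oplus$ for bitwise exclusive or. A tree has \emph{height at most $h$} if all its vertices are within distance $h$ of some root. A \emph{pendant edge} at $v$ joins $v$ to a leaf. In all games below, the first player is Black (she) and the second is White (he). The problem is to decide whether Black has a winning strategy. It belongs to PSPACE, because a play on $n$ vertices has at most $n/2$ moves.

\subsection{Game values}
We use the standard theory of normal play~\cite{Sie}. The Grundy value $g(G)$ of an Arc Kayles position is the least nonnegative integer that is not the value of an option. The player to move loses if and only if $g(G)=0$. The value of a disjoint union is the $\oplus$-sum of the values of its parts.

For BW-Arc Kayles, positive values favor Black, and values add over disjoint unions. Exchanging the colors negates the value. Erasing a white edge, while keeping its endpoints, cannot decrease the value. \emph{Numbers} are dyadic rationals. The simplicity theorem says that if some number $x$ satisfies $G'\not\ge x$ for all Black options $G'$ and $G''\not\le x$ for all White options $G''$, then $G$ equals the simplest such number.

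For a number $x$, we write $G\gtrsim x$ if $G\ge x-\varepsilon$ for every number $\varepsilon>0$, and we define $\lesssim$ symmetrically. Such bounds can be added. The game $*=\{0\mid0\}$ satisfies both $*\gtrsim0$ and $*\lesssim0$.

\begin{lemma}\label{lem:inf}
If all White options of $G$ and at least one Black option are $\gtrsim0$, then $G\gtrsim0$.
\end{lemma}
\begin{proof}
Let White start in $G+\varepsilon$. A move in $G$ gives a positive position. A move in $\varepsilon$ increases this number, and then Black moves in $G$ to a positive position.
\end{proof}

The next lemma is the colored form of the useless-vertex rule of~\cite{DGH}. It applies to gray edges as well.

\begin{lemma}\label{lem:useless}
Suppose that for every edge $wv$ at $w$, there is another edge of the same color that is pendant at $v$. Then $G$ and $G-w$ have the same value.
\end{lemma}
\begin{proof}
We use induction. Moves avoiding $w$ preserve the hypothesis. The move $wv$ has the same result as the pendant move at $v$ in $G-w$, up to an isolated vertex. Hence the two positions have the same option values.
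\end{proof}

\section{Basic Formula Game}
In this section, we introduce the game from which both reductions start.

\begin{definition}
In the \emph{decision-list game}, Boolean variables $x_1,y_1,\ldots,x_p,y_p$ are assigned in this order, the $x_i$ by Black and the $y_i$ by White. The instance contains a list of \emph{rules} $(a,b,P)$, where $a$ is a literal of some $x_i$, $b$ is a literal of some $y_j$, and $P$ is a player. A rule \emph{applies} if $a$ and $b$ are both true. The player named by the first applicable rule wins. If no rule applies, Black wins.
\end{definition}

\begin{lemma}\label{lem:list}
A quantified CNF formula can be transformed in polynomial time into a decision-list game that Black wins if and only if the formula is true. Each variable occurs in at most five rules. The numbers of variables and rules are linear in the number of variables and literal occurrences of the formula.
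\end{lemma}
\begin{proof}
We may give the variables any sequence of owners, since unused variables restore alternation. First come the variables of the formula, the existential ones owned by Black. Next, White assigns a variable $c_j$ for each clause $j$. Finally, each variable $z$ introduced so far gets a chain of copies $z=z_0,z_1,z_2,\ldots$, assigned in this order by alternating owners. The rules form three consecutive parts.
\begin{enumerate}
\item For consecutive copies $z_i,z_{i+1}$, two rules make the owner of $z_{i+1}$ lose if their values differ.
\item For each literal $a$ of each clause $j$, we have the rule $(a,c_j,\text{Black})$.
\item For each clause $j$, we have the rule $(c_j,c_j,\text{White})$.
\end{enumerate}
In parts 2 and 3, every occurrence of a variable uses a separate copy with the required owner. Chains of linear total length suffice, and each copy occurs in at most five rules.

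Let the winner of the quantified formula follow a winning strategy and copy faithfully. If the opponent miscopies, part~1 decides against the opponent. Assume therefore that all copies are correct. If every clause is satisfied, then either part~2 contains an applicable rule or all $c_j$ are false, and Black wins. If clause $j$ is falsified, White sets only $c_j$ to true among these variables and wins by part~3.
\end{proof}

Hence the decision-list game is PSPACE-hard~\cite{SM}.

\section{BW-Arc Kayles for Trees}
In this section, we prove the hardness of BW-Arc Kayles. We construct a tree of height four whose value rises by $2^{-k}$, up to an infinitesimal, when its root is deleted. We then attach such trees as prizes to a collection of short paths.

\subsection{Small prizes}
A \emph{cherry} is a vertex with one black and one white pendant edge; its value is $*$. A \emph{leg} at $q$ is a path of three edges starting at $q$ and colored black, black, white. Deleting $q$ turns a leg into a cherry. Let $L_k$ consist of a root with one white pendant edge and $k$ legs. In particular, $L_1=\{-1\mid *\}=0$. Let $C_k$ be obtained by joining the root $q$ of $L_k$ to the root $z$ of a separate $L_1$ by a white edge. The root of $C_k$ is $q$.

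\begin{lemma}\label{lem:prize}
For $k\ge1$, we have $C_k=-2^{-k}$. Moreover, the following hold for positions reached by consecutive moves of a single player.
\begin{enumerate}
\item[(i)] Moves of Black from $C_k$ give a position $\lesssim-2^{-k}$.
\item[(ii)] One or more moves of White from $C_k$ give a position $\gtrsim0$.
\item[(iii)] From $C_k-q$, moves of Black give a position $\lesssim0$, and moves of White give a position $\gtrsim0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (iii) holds because $C_k-q$ consists of $L_1$ and $k$ cherries.

For (ii), consider trees formed from some $L_j$ by adding black pendant edges at its root, possibly none, and at most one white edge from its root to the root of an $L_1$ or the center of a cherry. Call such a tree \emph{spoiled} if its root has a black pendant edge, or if $j\ge1$ and no $L_1$ is attached. Let $\mathcal A$ be the class of disjoint unions of cherries and spoiled trees. Note that $L_1$ itself is spoiled.

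Every White option of $C_k$ or of a spoiled tree lies in $\mathcal A$. Indeed, a move at the root leaves cherries and possibly $L_1$, and a move in a leg creates a black pendant edge. A move in the attached part either detaches it, leaving at most a cherry, or turns $L_1$ into a cherry. Every spoiled tree other than $L_1=0$ also has a Black option in $\mathcal A$. Black takes a pendant edge at the root if possible, otherwise removes an attached cherry if there is one, and otherwise takes the middle edge of one of at least two legs. By induction and Lemma~\ref{lem:inf}, all members of $\mathcal A$ are $\gtrsim0$. Since $\mathcal A$ is closed under White's moves, (ii) follows.

Black's options in $L_j$, if any, are $L_{j-1}$ and a sum of $-1$ and cherries. White can move to a sum of cherries. Thus $L_j\lesssim0$ by Lemma~\ref{lem:inf} with the colors exchanged. Now let Black make consecutive moves in $C_k$. If she takes only middle edges of legs at $q$, she reaches some $C_j$ with $j\le k$. Otherwise, after erasing the white edge $qz$ if it is present, we have two positions that are $\lesssim0$, one of which is $\lesssim-1$. Her position is then $\lesssim-1$.

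It remains to compute the values, which also completes (i). Both Black options of $C_0$ equal $-2$, and its White options equal $0$, $*$, and $-1+*$. Thus $C_0=-1$. For $k\ge1$, the Black options of $C_k$ are $C_{k-1}=-2^{1-k}$ and positions $\lesssim-1$. All White options are $\gtrsim0$, and one of the two White moves at $q$ gives exactly $0$. Therefore $C_k$ is the simplest number strictly between $-2^{1-k}$ and $0$, namely $-2^{-k}$.
\end{proof}

\subsection{The capture game}
Let $F$ be a forest with ordered vertices $v_1,\ldots,v_m$, each black or white, in which every edge has the color of both its endpoints. In the \emph{capture game}, a player removes either both endpoints of an edge of her or his color, or any single vertex. Removing a vertex of the opponent's color is a \emph{capture}. When all vertices are gone, the player who captured the vertex of least index among the captured vertices wins.

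Given a decision-list game, we list the vertices of $F$ as follows. First comes one \emph{center} for each of $x_1,y_1,\ldots,x_p,y_p$. Then each rule contributes a block of six vertices:
\[
(a,b,\text{Black}):\ \ \bar a\;b\;a\;\bar b\;\B\;\W,
\qquad\qquad
(a,b,\text{White}):\ \ \B\;\bar b\;a\;b\;\bar a\;\W .
\]
The list ends with one more $\W$. Here $\B$ and $\W$ are isolated black and white vertices. Centers and literal vertices have the color of the owner of their variable. A center is joined to both literal vertices in the first block containing its variable, if there is one. A literal vertex is joined to the opposite literal in the next block containing its variable, if there is one. Thus each variable forms a path. For the instances of Lemma~\ref{lem:list}, this path lies within distance five of its center.

\begin{lemma}\label{lem:capture}
The winner of the decision-list game wins the capture game on $F$, even if the opponent is allowed to pass.
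\end{lemma}
\begin{proof}
For an assignment, the \emph{main line} is the list without the false literals. It starts with a black vertex. By inspection of the blocks, its colors alternate up to the first applicable rule, or up to the last vertex if no rule applies. At that point two consecutive vertices have the color of the loser.

Let $P$ be the winner and $P'$ the opponent. If the first surviving vertex belongs to $P'$, then $P$ captures it. Otherwise $P$ removes it together with a later neighbor, if there is one. At a center, this neighbor is the literal that the winning strategy makes false. We read the moves of $P'$ at centers in the same way, choosing an arbitrary value if a center is removed alone.

Suppose that the moves so far have removed an initial part of the main line in order, each vertex by its owner and possibly together with a later false literal. Let $v$ be the next vertex of the main line. Every false literal has an earlier neighbor on the main line. Hence all survivors before $v$ are false literals of $P'$. If $P$ is to move, then $P$ either removes $v$ as its owner, or captures the first survivor and wins however play continues.

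If $P'$ is to move, then $v$ belongs to $P'$. Unless $P'$ removes $v$ and all earlier survivors, $P$ captures the first survivor, which precedes anything $P'$ has captured. An earlier survivor lies after the preceding main-line vertex. It therefore lies in the block of $v$, because blocks end with main-line vertices. Since blocks contain no edges, $P'$ cannot remove it together with $v$. So $P'$ either loses or removes $v$, possibly with a later false literal. The first repeated color on the main line finally lets $P$ capture and win.
\end{proof}

\begin{theorem}\label{thm:bw}
BW-Arc Kayles is PSPACE-complete on trees of height at most $11$. Assuming ETH, it cannot be solved on such trees in time $2^{o(\sqrt n)}$.
\end{theorem}
\begin{proof}
Give every vertex $v_k$ of $F$ a black and a white pendant edge. If $v_k$ is white, join it by a black edge to the root of a copy of $C_k$. If $v_k$ is black, join it by a white edge to the root of a copy of $-C_k$, the tree with the colors exchanged. For each of these copies, add its negative as a separate component. Call the resulting forest $G$. The values of all the copies sum to zero.

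Suppose that Black wins the capture game. She follows the strategy of Lemma~\ref{lem:capture} in $G$. She plays edges of $F$ as prescribed, and removes a single black vertex by its black pendant edge. To capture $v_k$, she takes the edge to the root of its $C_k$ if that root survives, and the black pendant edge otherwise. She interprets each move of White by the vertices of $F$ it deletes, and as a pass if there are none.

When all vertices of $F$ are gone, the position is the sum of what remains of the copies. Black has never moved inside a copy. By Lemma~\ref{lem:prize}, what remains of a copy is $\gtrsim$ its initial value, with two adjustments. For the copy attached to a vertex $v_k$ captured by Black, the bound rises by $2^{-k}$. For the copy attached to a vertex $v_k$ captured by White, it falls by at most $2^{-k}$. Hence the position is
\[
\gtrsim\sum_{v_k\text{ captured by Black}}2^{-k}\;-\sum_{v_k\text{ captured by White}}2^{-k}.
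\]
This number is positive, because the least index occurs in the first sum. So Black wins $G$. If White wins the capture game, the symmetric argument shows that he wins $G$.

Finally, join a new root to every center, every vertex $\B$ or $\W$, and the root of every separate copy. Give each new edge the color of a pendant edge at its old endpoint. By Lemma~\ref{lem:useless}, the value is unchanged. We obtain a tree of height at most $1+5+1+4=11$ with $O(m^2)$ vertices, and Lemma~\ref{lem:list} gives PSPACE-hardness.

A 3-SAT instance with $t$ clauses yields a tree with $O(t^2)$ vertices. Under ETH, 3-SAT cannot be solved in time $2^{o(t)}$~\cite{IPZ}, which gives the second statement.
\end{proof}

\section{Arc Kayles for Trees}
In this section, we prove the hardness of the impartial game. We first turn the decision-list game into a game on a word. We then build a subtree, the comparator, whose Grundy value reveals the color of the first surviving letter. The root of the whole tree uses this information to punish every move that violates the rules of the word game.

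Throughout the section, $\F=[0,15]$. We call $1,2,3$ \emph{small}. Thus $a\oplus b$ is small exactly when $a$ and $b$ are distinct and lie in the same one of $[0,3]$, $[4,7]$, $[8,11]$, and $[12,15]$.

\subsection{The word game}
An instance is a word of black and white letters. Some letters are partitioned into monochromatic \emph{groups}, and the others are \emph{fixed}. The first letter is the \emph{head}, and the player of its color is the \emph{leader}. White is the leader of the empty word. A player may
\begin{itemize}
\item \emph{advance}, that is, delete the head, provided that this changes the leader;
\item delete a group not deleted before, with all its remaining letters, provided that this does not change the leader; or
\item \emph{idle}.
\end{itemize}
The last two kinds of move are \emph{quiet}. Black wins if she is the leader at the start of one of her turns. White wins if this never happens.

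\begin{lemma}\label{lem:word}
A decision-list game can be transformed in polynomial time into a word game with the same winner and a white head. If Black wins, she can do so without idling.
\end{lemma}
\begin{proof}
The word consists of blocks $A_1,\ldots,A_p$, then one block for each rule, and then $\W\,\B\,\B$, where
\begin{align*}
A_i:&\quad \W\;\B\;x_i\;\bar x_i\;y_i\;\bar y_i\;\W\;y_i\;\bar y_i,\\
(a,b,\text{Black}):&\quad \W\;\B\;\bar a\;b\;a\;\bar b\;\W\;b\;\bar b,\\
(a,b,\text{White}):&\quad \W\;\bar b\;a\;b\;\bar a\;\B\;\W\;b\;\bar b.
\end{align*}
The letters $\B$ and $\W$ are fixed, and the occurrences of each literal form a group. This time the literals of the $x_i$ are \emph{white} and those of the $y_i$ are \emph{black}. A variable is assigned by deleting the group of its false literal.

A \emph{repetition} is a pair of consecutive letters of the same color. Once its variables are assigned, a block has colors $\W\B\W\B\W\B$, unless it represents an applicable rule. In that case its first repetition has the color of the player named by the rule.

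Suppose that Black wins the decision-list game. Whenever she advances, White must advance or lose. Hence she wins whenever she is to move and the first repetition is black. When the head is the first letter of $A_i$, she assigns $x_i$ by her strategy. If White does not reply by assigning $y_i$, the first repetition is black. Otherwise she advances to the next block. After all assignments, the first repetition is black. She wins without idling.

Suppose that White wins the decision-list game. He answers advances by advancing. When Black assigns the first unassigned $x_i$, he assigns $y_i$ by his strategy. As long as only these moves occur, the first repetition is white: it lies in the first unassigned $A_i$, or in the block of the first applicable rule. Thus his advances are legal, and the head does not pass this repetition.

Now let Black make any other quiet move. Consider the block containing the head, and let $y$ be its White variable. The head is white, so the second fixed $\W$ of this block survives. If at most one group of $y$ remains, White deletes it, or idles if there is none. The block now contains at most one black letter, and it ends with a fixed $\W$ followed by the fixed $\W$ after the block. Black can never pass this pair, and White can answer every advance. He idles at all other turns and wins.

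If both groups of $y$ remain, the block is the first unassigned $A_i$, and it still contains the white repetition $x_i\bar x_i$. White deletes one group of $y$ and continues to answer advances. After the next quiet move of Black, the preceding case applies.
\end{proof}

\subsection{Guards}
The \emph{label} of a forest $Y$ with a distinguished root $q$ is $g(Y)\oplus g(Y-q)$. It depends only on the component of $q$. If a vertex $r$ of a forest $G$ has a branch of label $d$, then playing the edge from $r$ to this branch gives the value $g(G-r)\oplus d$. So this move wins exactly when $g(G-r)=d$. We now construct branches that keep their label for a long time.

\begin{definition}
A forest is \emph{$k$-bounded} if every position reached from it in at most $k$ moves has Grundy value in $\F$. For $d\in[1,15]$, a \emph{$(d,k)$-guard} is a $k$-bounded forest whose root has a pendant edge, such that every position reached in at most $k$ moves and containing the root has label $d$. A \emph{$(0,k)$-guard} is a single vertex.
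\end{definition}

For $d\neq0$, deleting the root of a guard has the same effect as playing its pendant edge.

\begin{lemma}\label{lem:guard}
For all $d\in\F$ and $k\ge1$, we can construct in time polynomial in $k$ a $(d,k)$-guard that is a rooted tree of height at most $43$ and has Grundy value $d$.
\end{lemma}
\begin{proof}
A \emph{comb} of length $t$ is a path on $t$ vertices with a pendant edge at each of them. Arc Kayles on it is Kayles on $t$ pins. Its Grundy values $\kappa(0),\ldots,\kappa(28)$ are~\cite{GS}
\[
0,1,2,3,1,4,3,2,1,4,\ \ 2,6,4,1,2,7,1,4,3,2,\ \ 1,4,6,7,4,1,2,8,5.
\]
Thus combs of length at most $28$ are $k$-bounded for every $k$. Root a comb at a path vertex with $a$ and $b$ path vertices on its two sides. Its label is $\kappa(a+b+1)\oplus\kappa(a)\oplus\kappa(b)$, and all nonzero labels in $\F$ occur:
\[
\begin{array}{c|ccccccccccccccc}
\text{label}&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15\\\hline
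a&0&0&0&2&0&1&0&1&11&0&10&3&0&2&4\\
b&0&3&1&2&4&3&5&25&15&26&16&23&27&24&22
\end{array}
\]
Choose a shortest rooted comb for each of these labels. List them as $K_1,\ldots,K_{15}$ by nondecreasing length, with labels $d_1,\ldots,d_{15}$. After any nonempty sequence of moves that spares the root of $K_i$, the component of the root is a shorter comb. Its label is therefore not $d_j$ for any $j\ge i$.

For $j=15,14,\ldots,1$, we construct a $(d_j,k+j)$-guard $Y_j$. Its root $q$ has a pendant edge. It is also joined to the roots of $2(k+17)$ copies of $K_i$ for every $i<j$, and of equally many copies of $Y_i$ for every $i>j$. After at most $k+j+1$ moves sparing $q$, every copy has its value in $\F$. Moreover, the labels of the branches at $q$ form exactly the set $\F\setminus\{d_j\}$, because no copy can acquire label $d_j$ and untouched copies of all kinds remain.

Let $Y$ be reached in at most $k+j$ moves sparing $q$. Add a nim heap of size $g(Y-q)\oplus d_j$, so that the position without $q$ has value $d_j$. A move at $q$ gives a nonzero value. Any other move changes the value of the position without $q$ to an element of $\F\setminus\{d_j\}$, and the opponent wins by a move at $q$. Hence $g(Y)=g(Y-q)\oplus d_j\in\F$. If $q$ is deleted within $k+j$ moves, the position is a disjoint union of parts with values in $\F$. So $Y_j$ is the required guard.

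The copies come in pairs, so $g(Y_j)=d_j$. The height of $Y_j$ is at most $29+(15-j)\le43$, and its size is $O(k^{15})$. For $d=0$, a single vertex suffices.
\end{proof}

\subsection{Skeletons}
Guards let us describe a large tree by a smaller annotated one. A \emph{skeleton} is a rooted tree $S$ in which each vertex $v$ has a set $\Lambda(v)\subseteq\F$ of \emph{loops}. We denote its root by $r$, its number of vertices by $|S|$, and the subtree rooted at $v$ by $S_v$.

A \emph{$k$-realization} of $S$ is obtained by joining each $v$, for each $d\in\Lambda(v)$, to the roots of at least $k$ separate $(d,k)$-guards, and adding any number of disjoint $k$-bounded forests. The guards and the added forests are its \emph{pieces}. A \emph{realization} is a $2|S|$-realization.

We say that $S$ \emph{has label} $\lambda\in\F$ if $g(G)=g(G-r)\oplus\lambda$ for every realization $G$. We call $S$ \emph{prelabeled} if $S_v$ has a label $\lambda(v)$ for every $v\ne r$. In this case, deleting the vertices from the top down shows that every $(2|S|-2)$-realization $G$ satisfies
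\begin{equation}\label{eq:state}
g(G-r)=\bigoplus_{\text{pieces }Y}g(Y)\ \oplus\ \bigoplus_{v\ne r}\lambda(v).
\end{equation}
We also put $D(v)=\Lambda(v)\cup\{\lambda(c)\mid c\text{ is a child of }v\}$.

For $v\ne r$ and $d\in D(v)$, \emph{cutting $v$ with $d$} replaces $S$ by $S'=S-S_v$. In a realization, it means playing an edge from $v$ to a child or guard of label $d$; what remains below $v$ splits off. Suppose that $S'$ is also prelabeled, with labels $\lambda'$. By \eqref{eq:state}, applied also to the parts that split off, this move changes $g(G-r)$ by the \emph{shift}
\[
\lambda(v)\oplus d\oplus\bigoplus_u\bigl(\lambda(u)\oplus\lambda'(u)\bigr),
\]
where $u$ ranges over the vertices strictly between $v$ and $r$. The shift is nonzero, since the move is a move of $G-r$.

The next lemma is our tool for computing labels. It allows the opponent arbitrary moves inside the pieces.

\begin{lemma}\label{lem:round}
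Suppose that $S$ and all skeletons obtained from it by one cut are prelabeled, and let $o\in\F\setminus D(r)$. Call $(S',\sigma)$ an \emph{attack} with shift $o\oplus\sigma$ if $S'$ results from a cut with this shift, or if $S'=S$ and $\sigma\in\F\setminus\{o\}$ (a \emph{pass}). Then $S$ has label $o$, provided that every attack satisfies one of the following conditions.
\begin{enumerate}
\item[(a)] In $S'$, we have $\sigma\in D(r)$.
\item[(b)] $S'\ne S$, and $S'$ has a label different from $\sigma$.
\item[(c)] Some cut turns $S'$ into a prelabeled skeleton with a label $o'$ and has shift $\sigma\oplus o'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G$ be a realization. By \eqref{eq:state}, $g(G-r)\in\F$. Adding suitable combs of values $1,2,4,8$, we may assume that $g(G-r)=o$. We must show that $g(G)=0$.

A move at $r$ gives a value $o\oplus d\ne0$ with $d\in D(r)$. Every other move is a cut or lies inside a piece. It gives a position $G'$ with $g(G'-r)=\sigma$ for an attack $(S',\sigma)$. Apart from components that split off, $G'$ is a $(2|S|-1)$-realization of $S'$, so every loop still has a guard. A further cut leaves a $(2|S|-2)$-realization, which suffices for any skeleton smaller than $S$.

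In case (a), a move at $r$ gives value $0$. In case (b), $g(G')$ is the nonzero $\oplus$-sum of $\sigma$ and the label of $S'$. In case (c), the cut gives a position $G''$ with $g(G''-r)=o'$, and thus $g(G'')=0$. Hence no option of $G$ has value $0$.
\end{proof}

\subsection{Gadgets}
A one-vertex skeleton without loop $0$ has label $0$ by Lemma~\ref{lem:useless}. For $s\ne0$, an \emph{$s$-box} is a leaf with loops $\F\setminus\{0,s\}$. We use four kinds of gadgets. Each has a \emph{target} $s$, and its root has $s$-boxes as children. The table gives the loops and the other children of the root.
\begin{center}
\begin{tabular}{llll}
\hline
gadget&target $s$&loops&other children\\\hline
pin&$[4,11]$&$\F\setminus\{0,s,12\}$&none\\
fuse&$[4,11]$&$\emptyset$ if $s\le7$, and $[1,7]$ if $s\ge8$&pins of target $s$\\
lock&$4$ or $5$&$\F\setminus(\{0,s\}\cup[8,11])$&fuses of targets $9$ and $11$\\
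vault&$4$ or $5$&$\{10\}$&at most one lock of target $s$\\\hline
\end{tabular}
\end{center}
A fuse may have the additional loop $15$. It is then a \emph{timer}, and otherwise it is \emph{plain}. A fuse without pins is \emph{finished}. A vault is \emph{locked} if it has a lock, and \emph{open} otherwise. Timers will represent letters, and vaults will represent groups.

Let $\|S\|$ be the number of vertices of $S$ other than boxes. We call $S$ \emph{stocked} if every gadget root in it has at least $\|S\|$ boxes. After one cut in a stocked skeleton, all proper subtrees are stocked. The whole skeleton stays stocked when a vertex other than a box is cut, even if a box was cut just before. Apart from Lemma~\ref{lem:anchor}, our replies never cut boxes, and so they preserve this property. All inductions below are on the number of vertices, and (a)--(c) refer to Lemma~\ref{lem:round}.

\begin{lemma}\label{lem:anchor}
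If the loops of $r$ avoid $0$ and $s$, and its children are one or more $s$-boxes, then the skeleton has label $s$.
\end{lemma}
\begin{proof}
Take $o=s$. If the attack cuts the last box, then $\sigma\ne0$ and (b) holds. Otherwise $\sigma=0$ satisfies (a). For $\sigma\notin\{0,s\}$, we obtain (c) by cutting a box, with $\sigma\oplus s$ if at least two remain and with $\sigma$ if only one remains.
\end{proof}

Thus stocked pins, finished fuses, locks without fuses, and open vaults have their target as label.

\begin{lemma}\label{lem:fuse}
A stocked unfinished fuse has label $12$.
\end{lemma}
\begin{proof}
Take $o=12$, and let $s$ be the target. A pin has label $s$ and can be cut with exactly the elements of $\F\setminus\{s,12\}$. If the attack cuts the last pin, then $\sigma\ne s$ and (b) holds. Otherwise $\sigma=s$ satisfies (a). For $\sigma\notin\{s,12\}$, we cut a pin, with $\sigma\oplus s\oplus12$ if at least two remain and with $\sigma$ if only one remains. This gives (c) with $o'=12$ and $o'=s$, respectively.
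\end{proof}

We record two consequences for a fuse whose proper ancestors below $r$ keep their labels.
\begin{itemize}
\item[(F1)] A pin can be cut with any small shift. Indeed, cutting it with $d$ has shift $12\oplus d$ if it is the last pin and $s\oplus d$ otherwise. Both expressions range over $\F\setminus\{0,s\oplus12\}$.
\item[(F2)] Cutting the fuse itself has a small shift only when an unfinished timer is cut with $15$. That shift is $3$.
\end{itemize}

\begin{lemma}\label{lem:vault}
A stocked lock has its target as label. A stocked locked vault has label $8$ if its lock has a plain fuse of target $9$ and a plain fuse of target $11$.
\end{lemma}
\begin{proof}
Let $s\in\{4,5\}$ be the target. For a lock with at least one fuse, take $o=s$. Attacks with $\sigma\notin[8,11]$ satisfy (a), and cutting the last fuse satisfies (b). Otherwise a fuse remains. Its label lies in $[8,15]$, and it can be cut with any element of $[0,7]$. One such cut has shift $\sigma\oplus s\in[12,15]$, giving (c).

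For a locked vault, take $o=8$, and let $v$ be the root of the lock. Since $8\notin D(v)$, an attack that cuts $v$ has $\sigma\ne s$ and satisfies (b). Consider any other attack. If $\sigma\in\{s,10\}$, then (a) holds. If $\sigma\in D(v)$, cutting $v$ with $\sigma$ opens the vault and gives (c) with $o'=s$. In the remaining case, $\sigma\in\{9,11\}$ and no fuse of target $\sigma$ is finished. The attack had a small shift, so all plain fuses survive by (F2). By (F1), we can cut a pin of a fuse of target $\sigma$ with shift $\sigma\oplus8$. This gives (c) with $o'=8$.
\end{proof}

\subsection{Comparators}
A \emph{comparator} is a skeleton whose root has loops $\F\setminus[4,7]$, and whose root's children are vaults and fuses with targets in $[4,7]$. Every lock must have at least two plain fuses of each of the targets $9$ and $11$. A stocked comparator is therefore prelabeled, and remains so after any one cut.

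Cutting a lock with $d$ changes the label of its vault from $8$ to the target, so this cut has shift $8\oplus d$. Together with (F1), (F2), and the table, this gives the complete list of cuts with small shift in a stocked comparator:
\begin{equation}\label{eq:cuts}
\begin{array}{l|l}
\text{vertex that is cut}&\text{shift}\\\hline
\text{a box or a pin}&1,\ 2,\text{ or }3\\
\text{an unfinished timer}&3\\
\text{a locked vault}&2\\
\text{a lock with a finished fuse of target }d&8\oplus d
\end{array}
\end{equation}

For $\ell\in\{4,5\}$, \emph{side $\ell$} consists of the children of the root with target $\ell$ and their descendants. Fuses of targets $6$ and $7$ are \emph{spare}. A \emph{route of length $a$} on side $\ell$ is one of the following: a fuse with $a$ pins that is a child of the root, a fuse of target $9$ with $a-1$ pins, or an open vault if $a=0$. A route of positive length can be shortened by a cut with shift $1$, which removes a pin or the lock. A route of length $0$ gives $\ell\in D(r)$.

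\begin{lemma}\label{lem:race}
Consider a stocked comparator with $6,7\in D(r)$ and a route of length $a$ on side $\ell$. If the other side has no open vault and each of its fuses has more than $a$ pins, then the comparator has label $\ell\oplus1$.
\end{lemma}
\begin{proof}
Take $o=\ell\oplus1$, which is not in $D(r)$. Attacks with $\sigma\notin[4,7]$ satisfy (a). So do those with $\sigma\in\{6,7\}$, because a cut with small shift does not remove a finished spare fuse.

Let $\sigma=\ell$, so that the shift is $1$. By \eqref{eq:cuts}, the attack is a pass or cuts a box, a pin, or a lock on side $\ell$. If now $\ell\in D(r)$, then (a) holds. Otherwise we shorten the route by a cut with shift $1$. Its length becomes at most $a-1$, while each fuse of the other side has more than $a-1$ pins. Induction gives (c).
\end{proof}

While $6$ or $7$ lies in $D(r)$, a comparator inside a larger skeleton can itself be cut with a small shift. We therefore also need its label before the spare fuses finish.

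\begin{definition}
A stocked comparator is \emph{$(m,N)$-ranked} if the following hold.
\begin{enumerate}
\item At most one vault is open. Timers have target $4$, $5$, or $9$. The set of targets of the plain fuses that are children of the root is $\{4,6,7\}$.
\item The timers have distinct \emph{ranks} in $[1,m]$. Plain fuses of target $4$ have rank $m+1$, and plain fuses in locks have rank $m+2$.
\item A fuse of rank $i$ has at most $iN$ pins. If $w$ is the total number of pins missing from these bounds and $u$ is the total number of pins in spare fuses, then $w+u\le N-2$.
\end{enumerate}
Its \emph{leading side} is the side of the open vault if there is one, and otherwise the side of a fuse of least rank.
\end{definition}

\begin{lemma}\label{lem:ranked}
An $(m,N)$-ranked comparator with leading side $\ell$ has label $\ell\oplus1$.
\end{lemma}
\begin{proof}
No fuse with a rank is finished, so $o=\ell\oplus1$ is not in $D(r)$. First let $u=0$. Then $6,7\in D(r)$. If a vault is open, Lemma~\ref{lem:race} applies with $a=0$. Otherwise let $i$ be the least rank. Side $\ell$ has a route of length at most $iN+1$, and every fuse of the other side has at least $(i+1)N-w\ge iN+2$ pins. Again Lemma~\ref{lem:race} applies.

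Now let $u>0$. Attacks with $\sigma\notin[4,7]$ satisfy (a). By \eqref{eq:cuts}, any other attack is a pass or cuts a box, a pin, a timer, or a locked vault. It preserves conditions 1 and 2, and increases $w+u$ by at most one. Let $\ell'$ be the new leading side, and put $o'=\ell'\oplus1$. If the shift was $1$, then $\ell'=\ell=\sigma$. Otherwise $\sigma\in\{6,7\}$. In both cases $\sigma\oplus o'$ is small.

If the attack removed the last spare pin, then (b) holds by induction. Otherwise we cut a spare pin with shift $\sigma\oplus o'$. This restores condition~3, and induction gives (c).
\end{proof}

\subsection{The reduction}
\begin{theorem}\label{thm:ak}
Arc Kayles is PSPACE-complete on trees of height at most $50$.
\end{theorem}
\begin{proof}
Take a word game from Lemma~\ref{lem:word}. Let $m$ be its number of letters, and let $h$ be its total number of letters and groups. Put
\[
R=2h+2,\qquad Q=2(h+R)+2,\qquad N=5Q+2.
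\]

\emph{Construction.}
We build a comparator in which side $4$ represents white and side $5$ represents black. The $i$-th letter becomes a timer of rank $i$ on the side of its color. For a fixed letter, this timer is a child of the root. Each group becomes a locked vault, whose lock contains the timers of its letters, with target $9$, and three plain fuses of each of the targets $9$ and $11$. The root also has two plain fuses of each of the targets $4$, $6$, and $7$. A fuse of rank $i$ gets $iN$ pins, and a spare fuse gets $Q$ pins.

The skeleton $S$ has a new root $r$ with loops $\F\setminus\{4,6\}$ and two children. One is the comparator. The other is the \emph{clock}, a plain fuse of target $6$ with $R$ pins. Every gadget root gets $\|S\|$ boxes.

\emph{Moves with shift $2$.}
Consider a play on $S$ in which every move is a pass or a cut with shift $2$. Suppose that one of the players always cuts a timer, a vault, or a pin of the clock. This player moves at most $h+R$ times, and the skeleton is stocked at each turn of the opponent.

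Even with one further arbitrary attack by the opponent, there are fewer than $Q$ moves. By induction along the play, no fuse of the comparator finishes, and $w+u\le5Q=N-2$. As the next paragraph shows, moves with shift $2$ cut no lock or plain fuse. The extra copies of the plain fuses then ensure that the comparator is $(m,N)$-ranked even after the arbitrary attack, unless it is cut as a whole. In particular, the prelabeling hypothesis of Lemma~\ref{lem:round} holds at the opponent's turns.

By Lemma~\ref{lem:ranked}, as long as no vault is open, the comparator has label $4$ when Black is the leader and label $5$ when White is. Cutting the comparator or the clock does not have a small shift. A cut inside the comparator with shift $\eta$ there has shift $\eta$ in $S$ if the leading side is unchanged, and shift $\eta\oplus1$ otherwise. By \eqref{eq:cuts}, the moves with shift $2$ in $S$ are therefore as follows:
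\begin{itemize}
\item cutting the timer of the head, provided that the leader changes;
\item cutting the vault of a group, provided that the leader does not change;
\item passes and cuts of boxes and pins, which leave the word unchanged.
\end{itemize}
These are exactly the moves of the word game.

\emph{White wins the word game.}
Let him follow a winning strategy, cutting a pin of the clock whenever he idles. We show by induction that every skeleton reached at Black's turn, including $S$, has label $4$. At such a turn White is the leader, so $4\notin D(r)$. An attack with $\sigma\ne6$ satisfies (a). An attack with $\sigma=6$ has shift $2$, so it is a move of the word game. If the clock is then finished, (a) holds. Otherwise White's reply is a cut with shift $2$, and it gives (c) with $o'=4$.

\emph{Black wins the word game.}
Let her follow a winning strategy without idling. She moves at most $h$ times, so the clock does not finish. We show by induction that every skeleton reached at White's turn has label $6$. We have $6\notin D(r)$, and an attack with $\sigma\ne4$ satisfies (a). An attack with $\sigma=4$ is a move of the word game. If Black is then the leader, the comparator has label $4$ and (a) holds. Otherwise her next move gives (c) with $o'=6$.

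\emph{The tree.}
Realize $S$ with exactly $2|S|$ identical guards from Lemma~\ref{lem:guard} for every loop, and no other pieces. Equation~\eqref{eq:state} gives the value $c$ of this tree without $r$. Write $c\oplus4=d\oplus d'$ with $d,d'\in\F\setminus\{4,6\}$, and attach to $r$ two more guards, of values $d$ and $d'$. We obtain a tree $T$ that realizes $S$ and satisfies $g(T-r)=4$.

If White wins the word game, then $g(T)=4\oplus4=0$. If Black wins it, her first move changes $g(T-r)$ to $6$ and leaves a skeleton of label $6$, so she moves to value $0$. Thus Arc Kayles on $T$ has the same winner as the word game.

The construction takes polynomial time. A longest downward path of $S$ runs from $r$ through the comparator, a vault, a lock, a fuse, and a pin to a box. Hence $T$ has height at most $6+1+43=50$. Lemmas~\ref{lem:list} and~\ref{lem:word} complete the proof.
\end{proof}

A tree of height $h$ has treedepth at most $h+1$. Also, Arc Kayles on a graph is Node Kayles on its line graph. We obtain the following.

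\begin{corollary}
Arc Kayles, BW-Arc Kayles, and Colored Arc Kayles are PSPACE-complete on trees of bounded treedepth. Node Kayles is PSPACE-complete on line graphs of trees of height at most $50$.
\end{corollary}

\begin{remark}
We have not tried to minimize the heights $11$ and $50$. Some unbounded degrees are necessary, since there are only finitely many trees of bounded height and bounded degree. Our reductions do not settle either game on trees of bounded degree or on subdivided stars.
\end{remark}

\end{document}
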